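\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\uH}{\underline{H}}
\newcommand{\oH}{\overline{H}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\hyp}[1]{\textup{(#1)}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essliminf}{ess\,lim\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Ishii solutions of coercive Hamilton-Jacobi equations as vanishing viscosity limits with slightly displaced discontinuities}
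\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discounted, coercive Hamilton-Jacobi equation in $\R^N$ which is discontinuous in space may have many continuous solutions in the sense of Ishii. For $N\geq2$ we prove that they are exactly the vanishing viscosity limits obtained when the discontinuities are moved by smooth diffeomorphisms, over a distance $\delta$ which tends to zero more slowly than the viscosity $\e$. No convexity, growth condition or structure of the discontinuity set is needed; for unbounded data or solutions, the viscous equations are posed on expanding balls. For a hyperplane and Hamiltonians of at most quadratic growth, under assumptions which are uniform in space, we also determine the set of limits when $\delta/\e$ converges. It is given by two junction inequalities, which lead from the Kirchhoff condition to those of Ishii. If moreover the Hamiltonians are convex with linear growth, the selection of the maximal solution survives $C^1$-small perturbations of the hyperplane, whereas graphs which are small in every $C^{0,\alpha}$, $\alpha<1$, produce all the bounded Ishii solutions. Finally, for bounded and controllable control problems, the value functions $U^\eta$ of Chasseigne, Reis and Sastre-G\'omez become dense among the bounded Ishii solutions once $\eta$ may depend on the position.
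\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Soon after Crandall and Lions \cite{CL} introduced viscosity solutions, Ishii \cite{I} extended the notion to discontinuous Hamiltonians by means of semicontinuous envelopes. The strength of his definition is its stability \cite{BP}: limits of consistent monotone approximations are solutions. Its weakness is that uniqueness usually fails when the Hamiltonian jumps in space, and much of the modern theory \cite{BC} consists in adding conditions which single out one solution. This leaves open the meaning of the other solutions. Are they artefacts of a definition which is too generous? We show that, for coercive stationary equations in dimension $N\geq2$, none of the continuous ones is.

\medskip
\noindent\textsc{The two-domain problem} ---
Write $x=(x',x_N)$ and let $\Omega_1=\{x_N>0\}$, $\Omega_2=\{x_N<0\}$, $\Hy=\{x_N=0\}$. Given $\lambda>0$, the model problem is
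\begin{equation}\label{ISHII}
\begin{cases}
\lambda u+H_i(x,Du)=0&\text{in }\Omega_i,\quad i=1,2,\\
\lambda u+\min\{H_1,H_2\}(x,Du)\leq0&\text{on }\Hy,\\
\lambda u+\max\{H_1,H_2\}(x,Du)\geq0&\text{on }\Hy.
\end{cases}
\end{equation}
For Hamiltonians of bounded control problems, Barles, Briani and Chasseigne \cite{BBC} found the minimal solution $U^-$ and the maximal one $U^+$. Both are value functions. The first one allows \emph{singular} strategies, which stay on $\Hy$ by mixing two velocities pointing away from it, and the second one forbids them. The same paper describes all the solutions when $N=1$.

Chasseigne, Reis and Sastre-G\'omez \cite{CRS}, whose work is our starting point, treated unbounded control problems. They also constructed intermediate solutions $U^\eta$, by allowing the singular strategies whose normal velocities do not exceed a constant $\eta$. Their construction raises two questions. How far is this family from containing all the solutions? And does any approximation of the original problem lead to the intermediate solutions?

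\medskip
\noindent\textsc{Known selection results} ---
The approximations of \eqref{ISHII} which are best understood give the extremal solutions. Filippov's regularization of the jump converges to $U^-$ \cite{BBC,CRS}, and the vanishing viscosity method converges to $U^+$ \cite{IN,BBCI}. Both are particular flux-limited solutions in the sense of Imbert and Monneau \cite{IM}. Without convexity, Lions and Souganidis \cite{LS} identified the vanishing viscosity limit through a Kirchhoff condition. Periodically oscillating interfaces, without viscosity, lead to effective junction conditions \cite{AOT}. Each of these results finds the limit of one given approximation. We determine instead the set of all limits within a natural class of approximations.

\medskip
\noindent\textsc{Main results of the paper} ---
We consider the equation
\begin{equation}\label{HJ}
\lambda u+H(x,x,Du)=0\quad\text{in }\R^N,\qquad N\geq2,
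\end{equation}
where $H(x,y,p)$ is continuous in $(x,p)$, coercive in $p$, and only measurable in $y$. Problem \eqref{ISHII} corresponds to $H(x,y,p)=H_i(x,p)$ for $y\in\Omega_i$. Let $\D_\delta$ be the set of $C^\infty$ diffeomorphisms $\Phi$ of $\R^N$ such that $|\Phi(x)-x|\leq\delta$ for all $x$. The approximate problems are
\begin{equation}\label{VISC}
-\e\Delta u+\lambda u+H(x,\Phi(x),Du)=0,\qquad\Phi\in\D_\delta .
\end{equation}
In the model case, $H_1$, $H_2$ and the Laplacian are left untouched. The only change is that $\Hy$ becomes a smooth hypersurface lying within distance $\delta$ of it. Our main result is a converse to the stability theorem (Theorems~\ref{thm:global} and~\ref{thm:main}).

\smallskip
\noindent\textit{Assume the continuity and coercivity hypotheses \hyp{HA}, \hyp{HB} below, locally in space, and let $\delta\to0$ with $\delta/\e\to\infty$. A continuous function is an Ishii solution of \eqref{HJ} if and only if it is a locally uniform limit of solutions of \eqref{VISC} on expanding balls. If the hypotheses hold uniformly and the solution is bounded, \eqref{VISC} can be solved in all of $\R^N$ and the convergence is uniform, with an explicit rate.}
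\smallskip

This covers the unbounded Hamiltonians of \cite{CRS}, nonconvex ones, and discontinuities of any codimension. The diffeomorphisms depend, of course, on the solution to be reached. The restriction $N\geq2$ is natural, since a diffeomorphism of the line can only shift a jump. For the hyperplane we prove three more precise statements.

\begin{itemize}
\item \textit{The critical scale} (Theorem~\ref{thm:critical}; uniform hypotheses, at most quadratic growth, no convexity). If $\delta/\e\to\kappa<\infty$, the limits form an explicit set $\Sol_\kappa$. It reduces to the Kirchhoff solution for $\kappa=0$, and it comes within $C/\kappa$ of every bounded Ishii solution. An example shows that the condition $\delta/\e\to\infty$ in the main result is sharp.
\item \textit{Corrugated graphs} (Theorem~\ref{thm:graphs}; convex Hamiltonians with linear growth). Along interfaces $x_N=\gamma_\e(x')$ with $\gamma_\e\to0$ in $C^1$, the limit is always $U^+$. Every bounded Ishii solution is reached along sinusoidal corrugations which tend to $0$ in $C^{0,\alpha}$ for all $\alpha<1$.
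\item \textit{Value functions} (Theorem~\ref{thm:eta}; the bounded setting of \cite{BBC}). If $\eta$ is allowed to be a Lipschitz function on $\Hy$, the uniform closure of the family $(U^\eta)$ is the set of all bounded Ishii solutions.
\end{itemize}

\noindent\textsc{Method and related ideas} ---
At fixed viscosity, moving the discontinuities relaxes \eqref{VISC} into a differential inclusion. We steer this inclusion towards a given solution $u$ by a feedback: we take the largest available Hamiltonian where the unknown lies above $u$, and the smallest where it lies below. Ishii's two inequalities are exactly what makes this work.

The main result has two precedents in other settings. For discontinuous ordinary differential equations, Krasovskii solutions are the limits of solutions with vanishing measurement errors, see H\'ajek \cite{Ha}. For uniformly elliptic equations with measurable coefficients, viscosity solutions are the limits of solutions of regularized equations \cite{J,CKSS}. In a similar spirit, adapted viscosities are known to produce different interface couplings for conservation laws with discontinuous flux, see \cite{AKR}. Our relaxation step is an analogue of the Filippov--Wa\.zewski theorem. Our gradient bound uses the concave test functions of Ishii and Lions \cite{IL}, in the form of the reflection coupling of \cite{LR}. The comparison argument of Section~\ref{sect:critical} is adapted from \cite{LS}; see also \cite{BC,FIM}.

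\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, $N\geq2$ and $\lambda>0$. We write $\|\cdot\|$ for the $L^\infty$ norm on the whole space, $\jp{x}=(1+|x|^2)^{1/2}$, and $\Theta(t)=\min\{t^+,1\}$.

\subsection{Main assumptions}

The Hamiltonian $H:(\R^N)^3\to\R$ is a Borel function.
\begin{enumerate}
\item[(HA)] For each $R>0$, $H$ is bounded on $\{|p|\leq R\}$, and there is a modulus $\omega_R$ such that
\[
|H(x,y,p)-H(z,y,q)|\leq\omega_R(|x-z|+|p-q|)\quad\text{for all }x,y,z\text{ and }|p|,|q|\leq R.
\]
\item[(HB)] $H(x,y,p)\to+\infty$ as $|p|\to\infty$, uniformly in $(x,y)$.
\end{enumerate}
We say that (HA) and (HB) hold \emph{locally} if they hold when the space variables are restricted to any bounded set. This is the case in \cite{CRS}, once each $H_i$ is extended to $\R^N$ by projection onto $\overline{\Omega}_i$. Under the global hypotheses we fix $M$ and $L\geq1$ such that
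\begin{equation}\label{ML}
|H(x,y,0)|\leq M,\qquad H(x,y,p)\geq M+2\quad\text{if }|p|\geq L.
\end{equation}
The next two hypotheses concern problem \eqref{ISHII} only, and are not used before Section~\ref{sect:critical}.
\begin{enumerate}
\item[(HC)] The $H_i$ are locally Lipschitz in $p$, uniformly in $x$, and $H_i\leq C(1+|p|^2)$.
\item[(HD)] The $H_i$ are convex in $p$, and $c|p|-C\leq H_i\leq C(1+|p|)$ for some $c>0$.
\end{enumerate}
Note that (HD) implies (HB) and (HC).

\subsection{Viscosity solutions}

For $\delta>0$, using open balls, set
\[
\uH_\delta(x,p)=\essinf_{y\in B_\delta(x)}H(x,y,p),\qquad
\oH_\delta(x,p)=\esssup_{y\in B_\delta(x)}H(x,y,p).
\]
These functions are semicontinuous, hence Borel. Their monotone limits as $\delta\to0$ are denoted by $\uH$ and $\oH$, and are respectively lower and upper semicontinuous. If $|x-z|<\delta$ and $|p|,|q|\leq R$, then
\begin{equation}\label{env}
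\uH_\delta(x,p)\leq\uH(z,q)+\omega_R(|x-z|+|p-q|),
\end{equation}
and the symmetric lower bound holds for $\oH_\delta$.

\begin{definition}
An Ishii solution of \eqref{HJ} is a continuous function which is a viscosity subsolution of $\lambda u+\uH(x,Du)=0$ and a viscosity supersolution of $\lambda u+\oH(x,Du)=0$. The set of bounded Ishii solutions is denoted by $\Sol$.
\end{definition}

For the hyperplane this is exactly \eqref{ISHII}. By the usual coercivity argument, Ishii solutions are locally Lipschitz. Under \eqref{ML}, each $u\in\Sol$ satisfies $\lambda\|u\|\leq M$ and is $L$-Lipschitz.

\subsection{Viscous equations}

Solutions of viscous equations belong to $W^{2,q}_{loc}$ for all $q<\infty$ and satisfy the equation almost everywhere. By the mean value inequality, at a local maximum $\bar x$ of a function $v$ with this regularity,
\begin{equation}\label{MP}
Dv(\bar x)=0,\qquad\essliminf_{x\to\bar x}\Delta v(x)\leq0 .
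\end{equation}
Let $\W$ be the space of bounded Lipschitz functions on $\R^N$ with bounded Laplacian. Interior estimates give, for $w\in\W$,
\begin{equation}\label{interp}
\|Dw\|^2\leq C_N\|w\|\,\|\Delta w\|,\qquad[Dw]_{C^{0,1/2}}\leq C_N(\|Dw\|+\|\Delta w\|).
\end{equation}
The operator $T=(\lambda-\e\Delta)^{-1}:L^\infty\to\W$ is the convolution with a kernel in $W^{1,1}(\R^N)$. Approximating this kernel and its gradient in $L^1$ by continuous functions with compact support gives the following property, for fixed $\lambda$ and $\e$.
\begin{enumerate}
\item[(AV)] If $\|g\|\leq C_0$ and the averages of $g$ on the cubes of a grid of mesh $h$ are at most $\mu$ in absolute value, then $\|Tg\|_{W^{1,\infty}}\to0$ as $(h,\mu)\to0$, uniformly in $g$.
\end{enumerate}

\begin{lemma}\label{lem:visc}
Let $K(x,r,p)$ be measurable in $x$ and continuous in $(r,p)$ for a.e.\ $x$. Assume that $|K(x,r,0)|\leq M$, and that $K$ is uniformly continuous in $p$ on bounded sets, uniformly in $(x,r)$.
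\begin{enumerate}
\item[$(i)$] If $K$ does not depend on $r$, and $w_1,w_2\in\W$ satisfy $-\e\Delta w_j+\lambda w_j+K(x,Dw_j)=g_j$, then $\lambda\|w_1-w_2\|\leq\|g_1-g_2\|$.
\item[$(ii)$] Let $|K|\leq C(1+|p|^2)$, and let $S$ be a self-map of $C_b(\R^N)$ which preserves the locally uniform convergence of bounded sequences, for instance the identity. Then $-\e\Delta w+\lambda w+K(x,Sw,Dw)=0$ has a solution $w\in\W$ with $\lambda\|w\|\leq M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(i)$, apply \eqref{MP} at a maximum point of $\pm(w_1-w_2)-\beta\jp{x}$ and let $\beta\to0$. The bound $\lambda\|w\|\leq M$ follows in the same way from $\pm w-\beta\jp x$.

If $K$ is bounded, the set $\{Tg:\|g\|\leq\sup|K|\}$ is convex and compact in $C^1_{loc}$. The map $v\mapsto-TK(\cdot,Sv,Dv)$ sends it continuously into itself, by dominated convergence, so the Schauder--Tychonoff theorem gives a solution.

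In general, truncate $K$ at the levels $\pm n$. The solutions $w_n$ are uniformly bounded and $|\Delta w_n|\leq C(1+|Dw_n|^2)$. It suffices to bound $G_n=\|Dw_n\|$. This is classical \cite{LU}, and here is a short argument. If $G_n\to\infty$ along a subsequence, choose $x_n$ with $|Dw_n(x_n)|\geq G_n/2$. A subsequence of $w_n(x_n+\cdot/G_n)$ converges in $C^1_{loc}$ to a bounded nonconstant $v$ with $|\Delta v|\leq C|Dv|^2$. Both $e^{Cv}$ and $e^{-Cv}$ are bounded and subharmonic, so their averages on $B_R$ tend to their suprema. Then $v$ is close both to $\sup v$ and to $\inf v$ on most of a large ball, which is absurd.
\end{proof}

By $(i)$, under (HA) equation \eqref{VISC} has at most one solution in $\W$. We denote it by $u_{\e,\Phi}$. If (HB) and (HC) also hold, it exists for every $\Phi$. We end this section with the usual stability property.

\begin{lemma}\label{lem:stab}
Assume \hyp{HA} locally. Let $\e_n,\delta_n\to0$ and $R_n\to\infty$, and let $u_n$ solve \eqref{VISC} in $B_{R_n}$ with $\e=\e_n$ and $\Phi=\Phi_n\in\D_{\delta_n}$. If $u_n\to u$ locally uniformly, then $u$ is an Ishii solution.
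\end{lemma}

\begin{proof}
Let $\phi$ be smooth, let $u-\phi$ have a strict local maximum at $x_0$, and set $p_0=D\phi(x_0)$. Fix $r>0$. Since $\Phi_n^{-1}$ preserves null sets, $H(x_0,\Phi_n(x),p_0)\geq\uH_r(x_0,p_0)$ for a.e.\ $x\in B_{r/2}(x_0)$ when $n$ is large. Applying \eqref{MP} at maximum points $x_n\to x_0$ of $u_n-\phi$, we get $\lambda u(x_0)+\uH_r(x_0,p_0)\leq0$. Now let $r\to0$. The other inequality is symmetric.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Moving the discontinuities}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $\e$ is fixed. We show that \eqref{VISC} can imitate any solution of the inclusion
\begin{equation}\label{INC}
\uH_\delta(x,Dw)\leq\e\Delta w-\lambda w\leq\oH_\delta(x,Dw)\quad\text{a.e.\ in }\R^N.
\end{equation}

\subsection{Construction of diffeomorphisms}

\begin{lemma}\label{lem:diffeo}
Let $0<h<1$, and let $(P_j)_{j\geq1}$ be a locally finite family of disjoint open boxes of diameter at most $h$, with centers $a_j$. Let $E_j\subset B_\rho(a_j)$ be Borel sets of positive measure. Then there is $\Phi\in\D_{\rho+h}$ such that $|\{x\in P_j:\Phi(x)\notin E_j\}|\leq h|P_j|$ for all $j$.
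\end{lemma}

\begin{proof}
Since $N\geq2$, half-lines are null sets. We can therefore choose inductively density points $b_j\in E_j$ with $b_j\notin b_k-[0,\infty)(a_j-a_k)$ for $k<j$. For each $t\in[0,1]$, the points $a_j(t)=(1-t)a_j+tb_j$ are then distinct. By local finiteness there are $r_j\in(0,1)$ such that the balls $B_{r_j}(a_j(t))$ are disjoint for each $t$. Take $\zeta\in C_c^\infty(B_1;[0,1])$ equal to $1$ on $B_{1/2}$. The vector field
\[
V(t,x)=\sum_j\zeta\Big(\frac{x-a_j(t)}{r_j}\Big)(b_j-a_j)
\]
is smooth and bounded by $\rho$. Its time-one map $\Phi_1$ belongs to $\D_\rho$, and near $a_j$ it is the translation by $b_j-a_j$.

Let $P_j'\subset P_j$ be a concentric closed box with $|P_j'|\geq(1-h/2)|P_j|$, and let $\zeta_j\in C_c^\infty(P_j)$ equal $1$ on $P_j'$. Define $\Phi_0\in\D_h$ as the flow of $-\zeta_j(x)(x-a_j)$ at a time $t_j$ in each $P_j$, and as the identity elsewhere. For large $t_j$, the map $\Phi=\Phi_1\circ\Phi_0$ is given on $P_j'$ by $\Phi(x)=b_j+e^{-t_j}(x-a_j)$. As $b_j$ is a density point of $E_j$, the conclusion holds when each $t_j$ is large enough.
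\end{proof}

\subsection{Relaxation}

\begin{proposition}\label{prop:relax}
Assume \hyp{HA} and \hyp{HB}. Let $w\in\W$ satisfy \eqref{INC}, and let $\delta'>\delta$. Then $w$ is a limit in $W^{1,\infty}(\R^N)$ of solutions $u_{\e,\Phi}$ with $\Phi\in\D_{\delta'}$.
\end{proposition}

\begin{proof}
Set $f=\e\Delta w-\lambda w$ and $F(x,y)=H(x,y,Dw(x))$. By \eqref{interp}, $F$ is bounded and has a modulus of continuity $m$ in $x$, independent of $y$.

Consider a grid of cubes $Q$ of diameter $h$ and centers $x_Q$. Let $\alpha_Q^-$ and $\alpha_Q^+$ be the essential infimum and supremum of $F(x_Q,\cdot)$ on $B_{\delta+h}(x_Q)$. By \eqref{INC}, $\alpha_Q^--m(h)\leq f\leq\alpha_Q^++m(h)$ a.e.\ in $Q$. Hence we can cut $Q$ into two nonempty open boxes $P_Q^\pm$ so that
\[
\Big|\int_Qf-\alpha_Q^+|P_Q^+|-\alpha_Q^-|P_Q^-|\Big|\leq(m(h)+h)|Q|.
\]
The sets $E_Q^\pm=\{y\in B_{\delta+h}(x_Q):|F(x_Q,y)-\alpha_Q^\pm|\leq h\}$ have positive measure. Lemma~\ref{lem:diffeo} gives $\Phi\in\D_{\delta+3h}$ which sends all but a fraction $h$ of $P_Q^\pm$ into $E_Q^\pm$. The function $g(x)=F(x,\Phi(x))-f(x)$ is bounded independently of $h$, and its averages on the cubes are at most $2m(h)+Ch$ in absolute value. By (AV), $v=w-Tg$ tends to $w$ in $W^{1,\infty}$ as $h\to0$. Moreover
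\[
-\e\Delta v+\lambda v+H(x,\Phi(x),Dw)=0.
\]
Let $\pi$ be the projection onto the closed ball of radius $\|Dw\|+1$. Let $\tilde u\in\W$ solve the viscous equation with the bounded Hamiltonian $H(x,\Phi(x),\pi p)$. Lemma~\ref{lem:visc}$(i)$ gives $\|\tilde u-v\|\to0$. Since $\|\Delta\tilde u\|$ is bounded independently of $h$, \eqref{interp} gives $\|D\tilde u-Dw\|\to0$. For small $h$ the projection is therefore inactive, and $\tilde u=u_{\e,\Phi}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Every Ishii solution is a vanishing viscosity limit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The bounded case}

\begin{theorem}\label{thm:global}
Assume \hyp{HA} and \hyp{HB}, and set $\omega=\omega_{L+5}$. There are $c_0,C>0$, depending only on $N$, $\lambda$ and $H$, with the following property. If $u\in\Sol$, $0<\delta\leq1$ and $0<\e\leq c_0\delta$, then for some $\Phi\in\D_\delta$ the solution $u_{\e,\Phi}$ exists and
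\[
\|u_{\e,\Phi}-u\|\leq C\Big(\delta+\omega(\delta)+\frac\e\delta\Big),\qquad\|Du_{\e,\Phi}\|\leq L+5.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:relax}, and after halving $\delta$, it suffices to find a solution $w\in\W$ of \eqref{INC} which satisfies the first estimate and $\|Dw\|\leq L+4$.

\smallskip
\noindent\textbf{Step 1: the feedback.}
Let $H^{\rm av}_\delta(x,p)$ be the average of $H(x,\cdot,p)$ on $B_\delta(x)$. For $|p|,|q|\leq L+5$,
\begin{equation}\label{Hav}
|H^{\rm av}_\delta(x,p)-H^{\rm av}_\delta(z,q)|\leq\omega(|x-z|+|p-q|)+C|x-z|/\delta .
\end{equation}
With $\theta=\Theta\big((r-u(x))/\delta\big)$ and $\zeta=\Theta(L+2-|p|)$, define for $|p|\leq L+5$
\[
K(x,r,p)=\zeta\,\big[\theta\,\oH_\delta(x,p)+(1-\theta)\,\uH_\delta(x,p)\big]+(1-\zeta)\,H^{\rm av}_\delta(x,p).
\]
Extend $K$ to larger $p$ by projection onto $\overline B_{L+5}$. Lemma~\ref{lem:visc} gives $w\in\W$ with $\lambda\|w\|\leq M$ and $\e\Delta w=\lambda w+K(x,w,Dw)$.

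\smallskip
\noindent\textbf{Step 2: the gradient bound.}
Let $\Lambda=N(L+4)$ and
\[
\psi(t)=(L+3)t+\Lambda\e\big(1-e^{-t/(\Lambda\e)}\big),\qquad\text{so that }L+3<\psi'\leq L+4.
\]
We claim that $w(x)-w(y)\leq\psi(|x-y|)$. Otherwise, for all small $\beta>0$, the function $w(x)-w(y)-\psi(|x-y|)-\beta\jp x$ has a positive maximum at some $(\bar x,\bar y)$. Write $\bar x-\bar y=d\nu$ with $d>0$ and $|\nu|=1$. Then $Dw(\bar y)=\psi'(d)\nu$ and $|Dw(\bar x)-Dw(\bar y)|\leq\beta$. Near both points $L+2<|Dw|<L+5$, so there
\[
\e\Delta w=f:=\lambda w+H^{\rm av}_\delta(x,Dw).
\]
The function $f$ is continuous, and $f\geq2$ near these points by \eqref{ML}. Applying \eqref{MP} in the variable $x$ gives $2\leq f(\bar x)\leq\Lambda\e/d+N\e\beta$. Hence $d\leq\Lambda\e$ for small $\beta$.

Next, the function
\[
z\mapsto w(\bar x+z)-w\big(\bar y+z-2(z\cdot\nu)\nu\big)-\psi(d+2z\cdot\nu)-\beta\jp{\bar x+z}
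\]
has a local maximum at $z=0$. The Laplacian commutes with reflections, so \eqref{MP} yields
\[
f(\bar x)-f(\bar y)\leq4\e\psi''(d)+N\e\beta\leq-1/\Lambda+N\e\beta .
\]
On the other hand $w(\bar x)>w(\bar y)$, so \eqref{Hav} gives $f(\bar x)-f(\bar y)\geq-\omega(d+\beta)-Cd/\delta$. Letting $\beta\to0$ we obtain $1/\Lambda\leq\omega(2\Lambda c_0)+C\Lambda c_0$, which is false if $c_0$ is small. Thus $\|Dw\|\leq L+4$. The projection is inactive, and $w$ satisfies \eqref{INC}.

\smallskip
\noindent\textbf{Step 3: the distance to $u$.}
Let $\sigma=\delta/(2L)$ and $0<\beta<\delta/2$, and let $(\bar x,\bar y)$ maximize
\[
u(y)-w(x)-\frac{|x-y|^2}{2\sigma}-\beta\jp x .
\]
Set $p=(\bar y-\bar x)/\sigma$. Since $u$ is an $L$-Lipschitz subsolution,
\[
|p|\leq L,\qquad|\bar x-\bar y|\leq\delta/2,\qquad\lambda u(\bar y)+\uH(\bar y,p)\leq0 .
\]
Also $|Dw(\bar x)-p|\leq\beta$. If $w(\bar x)\geq u(\bar x)$, then $u(\bar y)-w(\bar x)\leq L\delta/2$. If $w(\bar x)<u(\bar x)$, then $\theta=0$ and $\zeta=1$ near $\bar x$. By \eqref{env}, almost everywhere near $\bar x$,
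\[
\e\Delta w=\lambda w+\uH_\delta(x,Dw)\leq\lambda w-\lambda u(\bar y)+\omega(\delta).
\]
Together with \eqref{MP}, this gives $\lambda(u(\bar y)-w(\bar x))\leq\omega(\delta)+N\e(1/\sigma+\beta)$. Letting $\beta\to0$, we conclude that
\[
u-w\leq\frac{L\delta}2+\frac1\lambda\Big(\omega(\delta)+\frac{2NL\e}\delta\Big).
\]
To bound $w-u$, exchange the signs of $u$ and $w$ in the function to be maximized. Either $w(\bar x)\leq u(\bar x)+\delta$, or $K=\oH_\delta$ near $\bar x$ and the supersolution inequality for $u$ applies. This gives the same bound, increased by $\delta$.
\end{proof}

\subsection{The unbounded case}

\begin{theorem}\label{thm:main}
Assume \hyp{HA} and \hyp{HB} locally. Let $\delta_\e\to0$ and $\delta_\e/\e\to\infty$ as $\e\to0$. For $u\in C(\R^N)$ the following are equivalent:
\begin{enumerate}
\item[$(i)$] $u$ is an Ishii solution of \eqref{HJ};
\item[$(ii)$] for small $\e$ there are $\Phi_\e\in\D_{\delta_\e}$, radii $R_\e\to\infty$, and solutions $u_\e$ of \eqref{VISC} in $B_{R_\e}$ with $\Phi=\Phi_\e$, such that $u_\e\to u$ locally uniformly.
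\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:stab} shows that $(ii)$ implies $(i)$. Assume $(i)$ and fix $R>0$. Let $\pi$ be the projection onto $\overline B_{R+1}$. The function $\tilde u=u\circ\pi$ is bounded and Lipschitz; set $M'=\lambda\|\tilde u\|+\|D\tilde u\|$. Take a Borel set $E$ such that both $E$ and its complement have positive measure in every ball, and define
\[
\tilde H(x,y,p)=\begin{cases}
H(\pi x,y,p)&\text{if }|y|<R+1,\\
|p|+M'&\text{if }|y|\geq R+1,\ y\in E,\\
|p|-M'&\text{if }|y|\geq R+1,\ y\notin E.
\end{cases}
\]
This Hamiltonian satisfies (HA) and (HB) globally, and $\tilde u$ is an Ishii solution for it. Indeed, nothing has changed in $B_{R+1}$, and at the other points the lower envelope is at most $|p|-M'$ while the upper one is at least $|p|+M'$.

Theorem~\ref{thm:global} provides $\Phi_\e\in\D_{\delta_\e}$ and viscous solutions for $\tilde H$ which converge uniformly to $\tilde u$. When $\delta_\e<1$, they solve the original equation \eqref{VISC} in $B_R$. It remains to let $R=R_\e$ tend to infinity slowly enough.
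\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From the Kirchhoff condition to the Ishii conditions}\label{sect:critical}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now consider problem \eqref{ISHII} under (HA), (HB) and (HC), with $\delta$ of the order of $\e$.

\subsection{Junction conditions}

Let $\varphi(s)=\frac12+\frac1\pi\arcsin s$ on $[-1,1]$, extended by $0$ on the left and by $1$ on the right. A \emph{layer} is a function $k(s,x,p)$ which equals $H_1$ for $s>1$ and $H_2$ for $s<-1$, and which for $|s|\leq1$ is one of
\[
k^-=\min\{H_1,H_2\},\qquad k^+=\max\{H_1,H_2\},\qquad k^\varphi=\varphi(s)H_1+(1-\varphi(s))H_2 .
\]
Thus $\uH_\delta=k^-(x_N/\delta,x,p)$ and $\oH_\delta=k^+(x_N/\delta,x,p)$ for $|x_N|\neq\delta$.

Let $\kappa\geq0$, $x\in\Hy$, $p'\in\R^{N-1}$ and $\lambda|r|\leq M+1$. We set $F_i(q)=\lambda r+H_i(x,(p',q))$, and we define $\Psi(q_2)=q(1)$, where
\begin{equation}\label{ODE}
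\dot q(s)=\kappa\big[\lambda r+k(s,x,(p',q(s)))\big],\qquad q(-1)=q_2 .
\end{equation}
By \eqref{ML}, the bracket is at least $1$ when $|q|\geq L$. So $q$ can cross the levels $\pm L$ only upwards, and can blow up only to $+\infty$. In that case we set $\Psi(q_2)=+\infty$. Finally, given two slopes $q_1,q_2$, let $\ell(t)=q_1t$ for $t\geq0$ and $\ell(t)=q_2t$ for $t\leq0$.

\begin{definition}
Let $u$ be upper semicontinuous with $\lambda|u|\leq M+1$. It is a $(\kappa,k)$-subsolution at $x\in\Omega_i$ if it satisfies there the viscosity inequality $\lambda u+H_i(x,Du)\leq0$. It is a $(\kappa,k)$-subsolution at $x\in\Hy$ if, whenever $\psi\in C^2(\R^{N-1})$ and $u-\psi-\ell$ has a local maximum at $x$,
\[
\min\big\{F_1(q_1),\,F_2(q_2),\,\Psi(q_2)-q_1\big\}\leq0,\qquad\text{with }r=u(x),\ p'=D\psi(x').
\]
Supersolutions are defined symmetrically, with local minima and $\max\{\cdots\}\geq0$. We denote by $\Sol_\kappa$ the set of $u\in\Sol$ which are $(\kappa,k^-)$-subsolutions and $(\kappa,k^+)$-supersolutions in $\R^N$.
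\end{definition}

For $\kappa=0$, $\Psi$ is the identity whatever the layer. This is the Kirchhoff condition, and we then speak of Kirchhoff sub- and supersolutions.

\begin{lemma}\label{lem:limit}
Let $\e_n\to0$, $\delta_n>0$ and $\delta_n/\e_n\to\kappa$. Let $s_n(x)=(x_N-\gamma_n(x'))/\delta_n$, where $\gamma_n$ is smooth and $\|\gamma_n\|+\|D\gamma_n\|+\e_n\|D^2\gamma_n\|\to0$. Let $g$ be continuous, and let $w_n\in\W$ satisfy $\lambda\|w_n\|\leq M$ and, for large $n$,
\[
-\e_n\Delta w_n+\lambda w_n+k(s_n(x),x,Dw_n)\leq0\quad\text{a.e.\ in }\{w_n>g\}.
\]
Then the upper half-relaxed limit $\overline w$ is a $(\kappa,k)$-subsolution in $\{\overline w>g\}$. The symmetric statement holds for supersolutions in $\{w_n<g\}$ and the lower half-relaxed limit $\underline w$.
\end{lemma}

\begin{proof}
Outside $\Hy$ the argument is that of Lemma~\ref{lem:stab}. Let $\overline w-\psi-\ell$ have a local maximum at $x_0\in\Hy$, with $r=\overline w(x_0)>g(x_0)$. Suppose that $F_1(q_1)>0$, $F_2(q_2)>0$ and $\Psi(q_2)>q_1$.

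Fix $\bar q>\max\{L,|q_1|,|q_2|\}$ and $0<\rho<\min\{1,F_1(q_1),F_2(q_2)\}$. On $[-1,1]$, let $Q_n$ solve
\[
\dot Q_n=\frac{\delta_n}{\e_n}\big[\lambda r+k(s,x_0,(p',Q_n))-\rho\big],\qquad Q_n(-1)=q_2,
\]
until it reaches $\bar q$, and let it be constant afterwards. Then $|Q_n|\leq\bar q$. By continuous dependence, $Q_n(1)>q_1$ if $\rho$ is small and $n$ is large. Extend $Q_n$ by $q_2$ for $s<-1$ and by $q_1$ for $s>1$. It is Lipschitz apart from a downward jump at $s=1$, and
\[
\frac{\e_n}{\delta_n}\dot Q_n\leq\lambda r+k(s,x_0,(p',Q_n))-\rho\quad\text{for a.e.\ }s\in\R,
\]
with a left-hand side bounded independently of $n$. The functions
\[
\phi_n(x)=\psi(x')+\delta_n\int_0^{s_n(x)}Q_n(s)\,ds+|x-x_0|^2
\]
converge locally uniformly to $\psi+\ell+|x-x_0|^2$. Along a subsequence, $w_n-\phi_n$ therefore has local maxima $x_n\to x_0$ with $w_n(x_n)\to r$. Since $w_n$ is $C^1$ and $\phi_n$ has a concave kink on $\{s_n=1\}$, we have $s_n(x_n)\neq1$. In a small neighborhood of $x_n$, depending on $n$, the function $\phi_n$ is $C^{1,1}$ and
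\[
w_n>g,\qquad Dw_n=(p',Q_n(s_n))+o(1),\qquad\e_n\Delta\phi_n=\frac{\e_n}{\delta_n}\dot Q_n(s_n)+o(1).
\]
Hence $\e_n\Delta(w_n-\phi_n)\geq\rho-o(1)$ a.e.\ there, which contradicts \eqref{MP}. For supersolutions, reverse the signs of $\rho$ and of $|x-x_0|^2$. The jump is then upwards, and no cutoff at $\bar q$ is needed.
\end{proof}

\subsection{Comparison result}

The next lemma is a form of the critical slope argument of \cite{IM,LS}.

\begin{lemma}\label{lem:slopes}
Let $u$ be $L$-Lipschitz and satisfy $\lambda u+H_i(x,Du)\leq0$ in $\Omega_i$ near $x_0\in\Hy$, for $i=1,2$. Let $\psi\in C^2$, and suppose that $u(\cdot,0)-\psi$ has the strict maximum $0$ at $x_0'$ over a closed ball $B'$ centered at $x_0'$. Set $\hat u(t)=\max_{B'}(u(\cdot,t)-\psi)$. Let $I_1$ and $I_2$ be the sets of limit points of $\hat u(t)/t$ as $t\downarrow0$ and $t\uparrow0$ respectively. Then:
\begin{enumerate}
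\item[$(i)$] $I_i$ is a compact interval in $[-L,L]$, and $F_i\leq0$ on $I_i$;
\item[$(ii)$] if $q_1>\max I_1$ and $q_2<\min I_2$, then $u-\psi-\ell$ has a local maximum at $x_0$.
\end{enumerate}
For a supersolution and a strict minimum one obtains intervals $J_i$ on which $F_i\geq0$, and a local minimum when $q_1<\min J_1$ and $q_2>\max J_2$.
\end{lemma}

\begin{proof}
Since $\hat u$ is $L$-Lipschitz and $\hat u(0)=0$, only the sign of $F_i$ needs a proof. Take $i=1$. The maximizers defining $\hat u(t)$ tend to $x_0'$ as $t\to0$. Consequently $F_1(q)\leq0$ whenever $q$ is a limit of slopes of smooth functions touching $\hat u$ from above at points $t_n\downarrow0$.

If $q$ is interior to $I_1$, then $\hat u(t)-qt$ changes sign infinitely often as $t\downarrow0$, so it has local maxima $t_n\downarrow0$. The endpoints of a nondegenerate $I_1$ follow by continuity. If $I_1=\{q\}$, then $\hat u(\rho t)/\rho\to qt$ locally uniformly in $t>0$ as $\rho\downarrow0$. So $\hat u(\rho t)/\rho-qt-(t-1)^2$ has local maxima tending to $t=1$, and again $F_1(q)\leq0$.
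\end{proof}

\begin{proposition}\label{prop:comp}
Let $u,v$ be $L$-Lipschitz, with $\lambda|u|,\lambda|v|\leq M+1$. If $u$ is a $(\kappa,k)$-subsolution and $v$ is a $(\kappa,k)$-supersolution in $\{u>v\}$, then $u\leq v$. If $u$ is a subsolution in all of $\R^N$, it is enough that $v$ be lower semicontinuous instead of Lipschitz.
\end{proposition}

\begin{proof}
Suppose that $m=\sup(u-v)>0$. Let $\bar x=(\bar x',\bar t)$ and $\bar y=(\bar y',\bar t)$ maximize
\[
u(x',t)-v(y',t)-\frac{|x'-y'|^2}{2\sigma}-\beta\jp{x'}-\beta\jp t .
\]
The vector $p'=(\bar x'-\bar y')/\sigma$ has norm at most $L$. Set
\[
F_i(q)=\lambda u(\bar x)+H_i\big(\bar x,(p'+\beta\bar x'/\jp{\bar x'},q)\big),\qquad
G_i(q)=\lambda v(\bar y)+H_i\big(\bar y,(p',q)\big).
\]
For small $\sigma$ and $\beta$ we have $u(\bar x)-v(\bar y)\geq m/2$, both points lie in $\{u>v\}$, and by (HA)
\begin{equation}\label{gap}
F_i(q)>G_i(\tilde q)\quad\text{whenever }q,\tilde q\in[-L,L],\ |q-\tilde q|\leq\beta.
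\end{equation}
If $\bar t\neq0$, the classical doubling of the variable $t$ gives such $q,\tilde q$ with $F_i(q)\leq0\leq G_i(\tilde q)$. So $\bar t=0$. Define
\begin{align*}
\psi_u(x')&=u(\bar x)+p'\cdot(x'-\bar x')+2|x'-\bar x'|^2/\sigma+\beta(\jp{x'}-\jp{\bar x'}),\\
\psi_v(y')&=v(\bar y)+p'\cdot(y'-\bar y')-2|y'-\bar y'|^2/\sigma .
\end{align*}
By maximality, for all $x',y',t$,
\[
u(x',t)-\psi_u(x')+\frac{|x'-\bar x'|^2+|y'-\bar y'|^2}\sigma\leq v(y',t)-\psi_v(y')+\beta t^2 .
\]
Thus Lemma~\ref{lem:slopes} applies to $(u,\psi_u)$ and to $(v,\psi_v)$, and $\hat u\leq\hat v+\beta t^2$. We have $F_i\leq0$ on $I_i$ and $G_i\geq0$ on $J_i$, so these intervals are disjoint by \eqref{gap}. Hence $I_1$ lies to the left of $J_1$, and $I_2$ lies to the right of $J_2$.

The function $F_i+G_i$ is negative on $I_i$ and positive on $J_i$. It vanishes at some $q_i$ strictly between them, and there $F_i(q_i)>0>G_i(q_i)$. These inequalities persist when $q_1$ is slightly changed. Lemma~\ref{lem:slopes}$(ii)$ and the two junction conditions therefore give
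\[
\Psi_u(q_2)<q_1<\Psi_v(q_2),
\]
where $\Psi_u$ and $\Psi_v$ are computed with the parameters of $F_i$ and $G_i$. The trajectory defining $\Psi_u(q_2)$ starts in $[-L,L]$ and ends below $L$, so it stays in $[-L,L]$. Each layer is a nondecreasing function of $(H_1,H_2)$. By \eqref{gap}, this trajectory is thus a supersolution of the differential equation defining $\Psi_v$. Hence $\Psi_v(q_2)\leq\Psi_u(q_2)$, a contradiction.

If $v$ is only lower semicontinuous, let $\tilde v(x)=\min_y\{v(y)+L|x-y|\}\leq v(x)$. Where $\tilde v=v$, test functions for $\tilde v$ are test functions for $v$. Where $\tilde v<v$, the function $\tilde v$ decreases at rate $L$ in some direction. Any test function from below then has a gradient of norm at least $L$, on one side at least if the point is on $\Hy$, and the supersolution condition follows from \eqref{ML}. The first part gives $u\leq\tilde v\leq v$.
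\end{proof}

In the applications, the upper half-relaxed limit is a subsolution of $\lambda w+\min\{H_1,H_2\}=0$ in $\R^N$. It is therefore $L$-Lipschitz, as the proposition requires.

\subsection{The set of limits}

\begin{theorem}\label{thm:critical}
Assume \hyp{HA}, \hyp{HB} and \hyp{HC}. Let $\delta_\e>0$ and $\delta_\e/\e\to\kappa\in[0,\infty)$.
\begin{enumerate}
\item[$(i)$] If $\Phi_\e\in\D_{\delta_\e}$, every locally uniform limit of $u_{\e,\Phi_\e}$ along a sequence $\e\to0$ belongs to $\Sol_\kappa$. Conversely, for every $u\in\Sol_\kappa$ there are $\Phi_\e\in\D_{\delta_\e}$ such that $u_{\e,\Phi_\e}\to u$ locally uniformly.
\item[$(ii)$] $\Sol_0$ has exactly one element $U^K$. If $\kappa=0$, then $u_{\e,\Phi_\e}\to U^K$ locally uniformly for every choice of $\Phi_\e\in\D_{\delta_\e}$.
\item[$(iii)$] The sets $\Sol_\kappa$ increase with $\kappa$, and every $u\in\Sol$ is at uniform distance at most $C/\kappa$ from $\Sol_\kappa$, where $C$ depends only on $N$, $\lambda$ and $H$.
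\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ The Hamiltonian in \eqref{VISC} lies between $k^-$ and $k^+$, evaluated at $s=x_N/\delta_\e$. The first assertion follows from Lemma~\ref{lem:stab} and from Lemma~\ref{lem:limit} with $\gamma_n=0$ and $g=\mp(1+M/\lambda)$.

Conversely, let $u\in\Sol_\kappa$ and $\delta=(1-\e)\delta_\e$. Lemma~\ref{lem:visc} gives a solution $w_\e$ of
\[
-\e\Delta w+\lambda w+\theta\,\oH_\delta(x,Dw)+(1-\theta)\,\uH_\delta(x,Dw)=0,\qquad\theta=\Theta\Big(\frac{w-u}\e\Big).
\]
Apply Lemma~\ref{lem:limit} with $g=u+\tau$, for arbitrary $\tau>0$. It shows that $\overline w$ is a $(\kappa,k^+)$-subsolution in $\{\overline w>u\}$. Since $u$ is a $(\kappa,k^+)$-supersolution, Proposition~\ref{prop:comp} gives $\overline w\leq u$. In the same way $\underline w$ is a $(\kappa,k^-)$-supersolution in $\{\underline w<u\}$, whence $u\leq\underline w$. So $w_\e\to u$ locally uniformly. As $w_\e$ satisfies \eqref{INC}, Proposition~\ref{prop:relax} concludes.

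$(ii)$ When $\kappa=0$, the half-relaxed limits of $u_{\e,\Phi_\e}$ are a Kirchhoff subsolution and a Kirchhoff supersolution. They coincide by Proposition~\ref{prop:comp}, and the limit belongs to $\Sol_0$. The same proposition gives uniqueness.

$(iii)$ Monotonicity follows from $(i)$, because the sets $\D_\delta$ are nested. For $\kappa\geq1/c_0$, apply Theorem~\ref{thm:global} with $\delta=\kappa\e$. The resulting solutions are uniformly Lipschitz, and any limit point belongs to $\Sol_\kappa$ and lies within $C/\kappa$ of $u$. For smaller $\kappa$, use $\|u-U^K\|\leq2M/\lambda$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The convex case}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Corrugated interfaces}

The interfaces given by Lemma~\ref{lem:diffeo} may be strongly folded. Under (HD), simple graphs are enough. This rests on the following lemma, whose first part is essentially known \cite{BBCI,BC}.

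\begin{lemma}\label{lem:convex}
Assume \hyp{HA} and \hyp{HD}, and let $u\in\Sol$. Then $u$ is a Kirchhoff subsolution. Moreover, for each $\tau\in(0,1/\lambda]$ there is $\kappa>0$ such that $u+\tau$ is a $(\kappa,k^\varphi)$-supersolution.
\end{lemma}

\begin{proof}
Only points $x_0\in\Hy$ matter. We compute the $F_i$ with $r=u(x_0)$. Adding a constant and $\pm|x'-x_0'|^2$ to $\psi$, we may use Lemma~\ref{lem:slopes}.

Suppose that $u-\psi-\ell$ has a local maximum at $x_0$, with $F_1(q_1)>0$, $F_2(q_2)>0$ and $q_2>q_1$. We have $F_2\leq0$ on $I_2\subset[q_2,\infty)$, so $F_2(q_1)>0$ by convexity. Since $\ell(t)\leq q_1t$, the smooth function $\psi+q_1x_N$ touches $u$ from above. This contradicts \eqref{ISHII}.

Now suppose that $u-\psi-\ell$ has a local minimum at $x_0$, with $F_i(q_i)+\lambda\tau<0$ for $i=1,2$. Then $|(p',q_i)|<L$, $J_1\subset[q_1,\infty)$ and $J_2\subset(-\infty,q_2]$. By convexity, the interval $\{F_1<0\}$ lies to the left of $J_1$, and $\{F_2<0\}$ lies to the right of $J_2$. A common point $q$ of these two intervals would give a smooth test function $\psi+qx_N$ from below, contradicting \eqref{ISHII}. So $\max\{F_1,F_2\}\geq0$ on $\R$. By the minimax theorem, there is $\theta_0\in[0,1]$ such that $\theta_0F_1+(1-\theta_0)F_2\geq0$ on $[-L,L]$.

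On $[-L,L]$ we have $|F_1-F_2|\leq C_1$, where $C_1$ depends only on $H$. By uniform continuity, $|\varphi-\theta_0|\leq\lambda\tau/(2C_1)$ on a subinterval of $[-1,1]$ whose length $s_0>0$ does not depend on $\theta_0$. On this subinterval, the solution of \eqref{ODE} with $r=u(x_0)+\tau$ satisfies $\dot q\geq\kappa\lambda\tau/2$ as long as $|q|\leq L$. If $\kappa\lambda\tau s_0\geq4L$, it reaches $L$. Then $\Psi(q_2)\geq L>q_1$, as required.
\end{proof}

By Proposition~\ref{prop:comp}, $U^K$ is therefore the maximal element $U^+$ of $\Sol$. For a smooth bounded $\gamma:\R^{N-1}\to\R$, let $u_{\e,\gamma}$ be the viscous solution with interface $\{x_N=\gamma(x')\}$. It corresponds to $\Phi(x)=(x',x_N-\gamma(x'))$.

\begin{theorem}\label{thm:graphs}
Assume \hyp{HA} and \hyp{HD}.
\begin{enumerate}
\item[$(i)$] If $\|\gamma_\e\|+\|D\gamma_\e\|\to0$, then $u_{\e,\gamma_\e}\to U^+$ locally uniformly.
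\item[$(ii)$] Let $u\in\Sol$ and let $\Lambda_\e\to\infty$. For small $\e$ there are smooth functions of the form $\gamma_\e(x')=a_\e(x')\sin(x_1/h_\e)$, with
\[
\|\gamma_\e\|\leq\e\Lambda_\e,\qquad\|D\gamma_\e\|\leq\Lambda_\e,
\]
such that $u_{\e,\gamma_\e}\to u$ locally uniformly. For $\Lambda_\e=|\log\e|$, these functions tend to $0$ in $C^{0,\alpha}$ for every $\alpha<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varrho_\e$ be a standard mollifier on $\R^{N-1}$, supported in the ball of radius $\e$.

$(i)$ The interface lies within $\delta=\e\|D\gamma_\e\|+\e^2=o(\e)$ of the graph of $\varrho_\e*\gamma_\e$, and this function satisfies the hypotheses of Lemma~\ref{lem:limit}. With the layers $k^\mp$, that lemma shows that the half-relaxed limits are Kirchhoff sub- and supersolutions. By Proposition~\ref{prop:comp}, both equal $U^K=U^+$.

$(ii)$ Fix $\tau$ and $\kappa$ as in Lemma~\ref{lem:convex}. By Lemma~\ref{lem:visc}$(ii)$, with $Sw=a$, there is a solution $w=w_\e$ of
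\begin{gather*}
-\e\Delta w+\lambda w+\theta H_1(x,Dw)+(1-\theta)H_2(x,Dw)=0,\\
\theta(x)=\varphi\Big(\frac{x_N}{a(x')}\Big),\qquad a=\kappa\e\;\varrho_\e*\Theta\Big(\frac{(w-u)(\cdot,0)}\tau\Big).
\end{gather*}
Here $\theta=\mathbf 1_{\{x_N>0\}}$ where $a=0$, so that $\theta$ depends continuously on $a$ for $x_N\neq0$.

\smallskip
\noindent\textbf{Step 1: uniform estimates.}
The function $W(y)=w(\e y)/\e$ satisfies
\[
c|DW|-C\leq\Delta W\leq C(1+|DW|).
\]
Multiply the first inequality by $e^{-c|y-y_0|/2}$ and integrate by parts. This gives $\int_{B_1(y_0)}|DW|\leq C$. By \eqref{interp}, $|DW(y_0)|\leq C\rho^{-N}+C\rho^{1/2}(1+\|DW\|)$ for all $y_0$ and all $\rho\leq1$. Choosing $\rho$ small, we obtain $\|DW\|+[DW]_{C^{0,1/2}}\leq C$ uniformly in $\e$. In particular $\|Dw\|\leq C$ and $\|Da\|\leq C\kappa\e/\tau$.

\smallskip
\noindent\textbf{Step 2: the limit of $w_\e$.}
Fix $\tau'>0$, let $\e$ be small, and let $|x_N|\leq\kappa\e$. By Step 1, $a(x')=\kappa\e$ if $w(x)>u(x)+\tau+\tau'$, and $a(x')=0$ if $w(x)<u(x)-\tau'$. Apply Lemma~\ref{lem:limit} with $k^\varphi$ and $\delta=\kappa\e$ in the first case, and with $k^+$ and $\delta=\e^2$ in the second. Since $\tau'$ is arbitrary, $\overline w$ is a $(\kappa,k^\varphi)$-subsolution in $\{\overline w>u+\tau\}$, and $\underline w$ is a Kirchhoff supersolution in $\{\underline w<u\}$. Lemma~\ref{lem:convex} and Proposition~\ref{prop:comp} give
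\[
u\leq\underline w\leq\overline w\leq u+\tau .
\]

\noindent\textbf{Step 3: from the mixture to a graph.}
For $h\in(0,1)$, let $\gamma(x')=a(x')\sin(x_1/(h\e))$ and
\[
G(y)=\big(\mathbf 1_{\{x_N>\gamma(x')\}}-\theta(x)\big)\,(H_1-H_2)(x,Dw(x)),\qquad x=\e y .
\]
Consider a cube of side $2\pi h$ in the variable $y$. If $a$ were constant, the first factor would have average zero on it, because $\varphi(s)$ is the mean of $\mathbf 1_{\{s>\sin\xi\}}$ over a period in $\xi$. Freezing $a$ changes this factor by at most $C\|Da\|$ in the mean, as one sees by integrating first in $y_N$. By Step 1, the second factor is bounded and oscillates by at most $Ch^{1/2}+o(1)$ on the cube, as $\e\to0$. So the averages of $G$ are at most $Ch^{1/2}+o(1)$ in absolute value.

By (AV), $Z=(1-\Delta)^{-1}G$ is as small as we wish in $W^{1,\infty}$, provided that $h$ is fixed small enough and $\e$ is small. Let $H^\gamma$ be the Hamiltonian with interface $\{x_N=\gamma\}$, and set $v(x)=w(x)-\e Z(x/\e)$. Then
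\[
-\e\Delta v+\lambda v+H^\gamma(x,Dv)=(1-\lambda\e)Z(x/\e)+H^\gamma(x,Dv)-H^\gamma(x,Dw).
\]
The right-hand side is bounded by $C\|Z\|_{W^{1,\infty}}$. By Lemma~\ref{lem:visc}$(i)$, we can fix $h$ so that $\|u_{\e,\gamma}-w_\e\|\leq\tau$ for small $\e$.

For each $\tau$ we have thus found graphs with $\|\gamma\|\leq\kappa\e$ and $\|D\gamma\|\leq1+\kappa/h$, such that $|u_{\e,\gamma}-u|\leq3\tau$ in $B_{1/\tau}$ for small $\e$. The constants $\kappa$ and $h$ do not depend on $\e$. We conclude by letting $\tau$ tend to $0$ slowly enough with $\e$.
\end{proof}

\subsection{Density of the $\eta$-value functions}

We now take $H_i(x,p)=\sup_{\alpha_i\in A_i}\{-b_i(x,\alpha_i)\cdot p-l_i(x,\alpha_i)\}$, under the hypotheses of \cite{BBC}.
\begin{enumerate}
\item[(HE)] The $A_i$ are compact metric spaces. The functions $b_i,l_i$ are continuous on $\R^N\times A_i$, with $|b_i|\leq M_b$ and $|l_i|\leq M_l$, and $b_i$ is Lipschitz in $x$ uniformly in $\alpha_i$. For every $x$, the set $(b_i,l_i)(x,A_i)$ is convex, and $b_i(x,A_i)$ contains a fixed ball $\overline B_{\delta_0}$.
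\end{enumerate}
A controlled trajectory $X$ has velocity and running cost $(b_i,l_i)$ in $\Omega_i$. On $\Hy$ they are given by $\mu(b_1,l_1)+(1-\mu)(b_2,l_2)$, where $\mu\in[0,1]$ is part of the control; the normal velocity then vanishes at almost every time spent on $\Hy$. Given a continuous $\eta:\Hy\to[0,M_b]$, we call $X$ an \emph{$\eta$-trajectory} if
\[
b_1\cdot e_N\leq\eta(X(t))\quad\text{and}\quad b_2\cdot e_N\geq-\eta(X(t))\qquad\text{for a.e.\ }t\text{ such that }X(t)\in\Hy .
\]
Let $U^\eta(x)$ be the infimum of $\int_0^\infty l\,e^{-\lambda t}dt$ over the $\eta$-trajectories issued from $x$. For constant $\eta$ this is the definition of \cite{CRS}. The $0$-trajectories are called regular, and $U^0=U^+$, $U^{M_b}=U^-$. We use the following result \cite[Theorem~2.5 and Corollary~4.4]{BBC}: \textit{under \hyp{HE}, $U^-$ and $U^+$ belong to $\Sol$, and $U^-\leq u\leq U^+$ for all $u\in\Sol$.}

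\begin{theorem}\label{thm:eta}
Assume \hyp{HE}. Each $U^\eta$ belongs to $\Sol$. Conversely, for all $u\in\Sol$ and $\tau>0$ there is a Lipschitz function $\eta:\Hy\to[0,M_b]$ such that $u\leq U^\eta\leq u+\tau$ in $\R^N$.
\end{theorem}

\begin{proof}
The $\eta$-trajectories are stable under time shifts and concatenation, so $U^\eta$ satisfies the dynamic programming principle. Segments travelled at speed $\delta_0$ are regular trajectories. Hence $U^\eta$ lies in the set $\mathcal K$ of functions which are bounded by $M_l/\lambda$ and $(2M_l/\delta_0)$-Lipschitz.

\smallskip
\noindent\textbf{Step 1: resolvents.}
For $n\geq1$ and $f$ bounded and Lipschitz, let $R_n^\eta f$ be the $\eta$-value function with discount $\lambda+n$ and costs $l_i+nf$. Write $R_n^+$ and $R_n^-$ for $\eta=0$ and $\eta=M_b$. These data satisfy (HE). Since speeds are bounded, $R_n^\eta f\to f$ uniformly as $n\to\infty$. Each $u\in\Sol$ is an Ishii solution of the problem with $f=u$, so
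\begin{equation}\label{res}
R_n^-u\leq u\leq R_n^+u .
\end{equation}
Along an $\eta$-trajectory, the quantity $\int_0^tl\,e^{-\lambda s}ds+e^{-\lambda t}U^\eta(X(t))$ lies between $U^\eta(x)$ and the total cost. Integrating against $ne^{-nt}dt$ and taking the infimum gives $R_n^\eta U^\eta=U^\eta$.

In particular $v_n=R_n^+U^\eta\geq U^\eta$. As $v_n$ solves $\lambda v_n+H=n(U^\eta-v_n)$ in the sense of Ishii, it is a subsolution of \eqref{ISHII}, and so is its uniform limit $U^\eta$. The same argument with $R_n^-$ shows that $U^\eta$ is a supersolution.

\smallskip
\noindent\textbf{Step 2: continuity in $\eta$.}
Let $X$ be an $\eta$-trajectory and let $0<s\leq1/2$. On $\Hy$, replace any control of weight zero by one with zero velocity, and set $\beta_i=b_i\cdot e_N$. Since $\mu\beta_1+(1-\mu)\beta_2=0$, at almost every such time either $\beta_1\leq0\leq\beta_2$, or $\beta_1>0>\beta_2$ and $d=\max_i|\beta_i|\leq\eta(X)$. In the second case put
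\[
z_i=-\min\Big\{\frac{\delta_0}d,\frac{1-s}s\Big\}\beta_ie_N ,
\]
and put $z_i=0$ at all other times. Then $|z_i|\leq\delta_0$ and $\mu z_1+(1-\mu)z_2=0$.

By (HE) and Filippov's measurable selection lemma, the velocities $(1-s)b_i+sz_i$ are produced by measurable controls whose costs differ from $l_i$ by at most $2sM_l$. After a change of time, these controls drive $t\mapsto X((1-s)t)$, which is an $(\eta-s\delta_0)^+$-trajectory. Its total cost differs from that of $X$ by at most $Cs$. It follows that $\|U^\eta-U^{\eta'}\|\leq C\|\eta-\eta'\|$.

Moreover, changing $\eta$ outside $B_R(x)$ changes $U^\eta(x)$ by at most $Ce^{-\lambda R/M_b}$. So $\eta\mapsto U^\eta$ is continuous for locally uniform convergence.

\smallskip
\noindent\textbf{Step 3: the feedback.}
For $v\in\mathcal K$, let $\eta[v]=M_b\,\Theta((v-u)/\tau)$ on $\Hy$. By the Schauder--Tychonoff theorem, the map $v\mapsto U^{\eta[v]}$ has a fixed point $w\in\mathcal K$. The function $\eta=\eta[w]$ is Lipschitz.

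Suppose that $m=\sup(w-u)>\tau$. There is $t_0>0$ such that, from any $x$ with $(w-u)(x)>(m+\tau)/2$, all trajectories remain in $\{w>u+\tau\}$ up to time $t_0$. There $\eta=M_b$, so every trajectory becomes an $\eta$-trajectory if it is put at rest at time $t_0$. By \eqref{res}, with $C$ independent of $n$ and $x$,
\[
w(x)=R_n^\eta w(x)\leq R_n^-w(x)+Ce^{-nt_0}\leq u(x)+\frac{nm}{\lambda+n}+Ce^{-nt_0}.
\]
Taking the supremum over such $x$ gives $\lambda m\leq C(\lambda+n)e^{-nt_0}$, which is false for large $n$.

Suppose next that $m=\sup(u-w)>0$. From any $x$ with $(u-w)(x)>m/2$, the $\eta$-trajectories are regular up to some fixed time $t_0>0$. Hence
\[
w(x)\geq R_n^+w(x)-Ce^{-nt_0}\geq u(x)-\frac{nm}{\lambda+n}-Ce^{-nt_0},
\]
and we reach the same contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to a quadratic example}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

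We finish by computing the threshold $\kappa$ at which each member of an explicit family of solutions becomes attainable. Take $\lambda=1$, $g(x)=\tanh x_N$ and
\[
H_1(x,p)=|p-Dg(x)|^2-g(x),\qquad H_2(x,p)=|p+Dg(x)|^2+g(x).
\]
Hypotheses (HA), (HB) and (HC) hold. For $a\in[0,1]$, set
\[
u_a(x)=|g(x)|-\big((a-|x_N|/2)^+\big)^2 .
\]

\begin{proposition}
Each $u_a$ is an Ishii solution, and $u_0=U^K$. For $0<a\leq1$,
\[
u_a\in\Sol_\kappa\iff\kappa\geq\frac1{2a}\log\frac1{1-a}\,.
\]
\end{proposition}

\begin{proof}
The function $u_a$ is a $C^1$ solution in each $\Omega_i$. On $\Hy$ it equals $-a^2$, and its normal slopes are $1+a$ from above and $-1-a$ from below. Every test function has $p'=0$, so
\[
F_1(q)=(q-1)^2-a^2,\qquad F_2(q)=(q+1)^2-a^2 .
\]
No smooth function touches $u_a$ from above on $\Hy$, and $\max\{F_1,F_2\}=(|q|+1)^2-a^2\geq0$. So $u_a\in\Sol$.

If $\psi+\ell$ touches $u_a$ from above, then $q_1\geq1+a$ and $q_2\leq-1-a$. Since $\min\{F_1,F_2\}$ vanishes at $-1-a$, the flow of the layer $k^-$ satisfies $\Psi(q_2)\leq-1-a<q_1$. Thus $u_a$ is a $(\kappa,k^-)$-subsolution for every $\kappa$.

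The supersolution condition matters only when $F_1(q_1)<0$ and $F_2(q_2)<0$, that is, when $|q_1-1|<a$ and $|q_2+1|<a$. It is void for $a=0$. For $a>0$, all such pairs give test functions from below. The condition then says that the flow of the layer $k^+$ carries $-1-a$ at least to $1+a$, which means
\[
2\kappa\geq\int_{-1-a}^{1+a}\frac{dq}{(|q|+1)^2-a^2}=\frac1a\log\frac1{1-a}\,.\qedhere
\]
\end{proof}

The threshold increases from $1/2$ to $+\infty$ as $a$ goes from $0$ to $1$. By Theorem~\ref{thm:critical}, displacements of size $\kappa\e$ with $\kappa\leq1/2$ reach none of the $u_a$ with $a>0$. Moreover, $u_1$ is not a limit along any sequence for which $\delta/\e$ remains bounded. The condition $\delta_\e/\e\to\infty$ under which Theorem~\ref{thm:global} produces every bounded Ishii solution is therefore necessary.

\end{document}
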